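# The Price of Pareto Efficiency in Approximate Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Iancu and Trichakis showed that an optimal solution of a robust linear problem can be made Pareto efficient by solving one more problem of the same kind. This paper asks whether efficiency remains free when the robust problem can only be approximated. We study shortest paths with $K$ cost scenarios, where $K$ is part of the input and a polylogarithmic approximation ratio is known in quasi-polynomial time. We prove that it is NP-hard to find a path that is both undominated and within a factor $K^{1/25}$ of the optimal worst-case cost. This holds on instances where a factor of 3 is easy to achieve if dominated paths are allowed. The best ratio for undominated paths is therefore polynomial in $K$, unless P = NP. We then relax efficiency, and measure the factor by which a solution can be improved in all scenarios at once. On a simple class of series-parallel graphs, and for ratio $2^{(\log K)^\gamma}$ with $0<\gamma<1$ fixed, the best achievable factor is $\Theta((\log K)^{1-\gamma}/\log\log K)$, unless NP has quasi-polynomial algorithms.

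## 1 Introduction

A decision with the best worst-case performance may be wasteful: another decision may do as well in every scenario, and better in some. Iancu and Trichakis (2012) drew attention to this defect of robust optimization (RO), and showed how to remove it by optimizing an interior scenario over the set of robust optima. The same remedy works with integer variables, where it costs one further mixed-integer program.

The remedy presupposes that the robust problem has been solved exactly. For many combinatorial problems this is NP-hard, and one settles for an approximation algorithm. It is then natural to ask for a solution that is *nearly* robustly optimal and *exactly* undominated.

Such a solution always exists, since a dominating solution never has a worse worst case. Each requirement is also manageable by itself. With $K$ scenarios, the shortest path for the average scenario is undominated, and has approximation ratio $K$. Much better ratios are known if domination is ignored. The question is whether those ratios can be had together with efficiency.

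We show that they cannot. The results are as follows.

(a) Finding an undominated path with ratio $K^{1/25}$ is NP-hard, even on instances where ratio 3 is attainable in polynomial time (Theorem 1). Efficiency thus moves the approximation threshold from polylogarithmic in the input size to polynomial in $K$.

(b) On *two-level* graphs, which model the choice of a plan followed by independent choices within the plan, we determine the trade-off between the two requirements. At ratio $2^{(\log K)^\gamma}$, for fixed $0<\gamma<1$, minimizing an $\ell_q$ norm of the scenario costs leaves the least possible inefficiency, up to a constant factor. The lower bound assumes that NP has no quasi-polynomial algorithms (Theorem 2).

(c) On the same graphs, ratio $O(\log K/\log\log K)$ is attainable in polynomial time. Yet under the exponential time hypothesis, a polynomial-time algorithm needs ratio $K^{\Omega(1/\log\log K)}$ merely to ensure that no other path is a given constant factor cheaper in every scenario (Theorem 2).

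Throughout, costs are nonnegative and $K$ is part of the input. We do not determine the best exponent in (a), which lies between $1/25$ and $1$.

### 1.1 Literature review

Pareto robust optimality has been extended to convex problems (Adelhütte et al. 2023) and to adaptive problems (Bertsimas et al. 2024). Both extensions start from exact worst-case optimality.

For approximating robust shortest paths, the average-scenario bound $K$ is classical (Aissi et al. 2009). Kasperski and Zieliński (2009) proved hardness within $\log^{1-\epsilon}K$, unless NP has quasi-polynomial algorithms. Li et al. (2024) obtained ratio $O(\log|V|\log K)$ in quasi-polynomial time on graphs with vertex set $V$. That algorithm carries no guarantee of efficiency, and Theorem 1 shows that none can be added under standard assumptions.

Testing whether a *given* path is undominated is hard already for two objectives (Serafini 1987). This does not settle our question, because an algorithm may choose which path to return. In fair division, for instance, Barman et al. (2018) find allocations that are both nearly envy-free and efficient without any such test.

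Approximate Pareto sets, for a fixed number of objectives, are studied by Papadimitriou and Yannakakis (2000) and Herzel et al. (2021). The closest negative results that we know concern restricted methods: weighted sums (Bazgan et al. 2022), and algorithms that use only a gap oracle (Bazgan et al. 2023). Our lower bounds apply to all algorithms.

Some ingredients are borrowed. The upper bound in Theorem 2 is the convex programming and rounding method for $\ell_q$ objectives of Azar and Epstein (2005) and Makarychev and Sviridenko (2018). See Makarychev et al. (2024) for $\ell_q$ shortest paths. Lemma 3 is a label cover reduction in the style of hardness proofs for congestion (Chuzhoy et al. 2007). Section 3 uses the Hadamard code. The new element in both lower bounds is a chain of dominating solutions that forces an algorithm either to solve a hard problem or to accept a large worst-case cost.

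### 1.2 Notation

Logarithms are to base 2, unless written $\ln$. For a vector $h$ and an index set $S$, we write $h(S)=\sum_{s\in S}h_s$. QP is the class of problems solvable in time $2^{(\log n)^{O(1)}}$. The exponential time hypothesis (ETH) states that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$ (Impagliazzo and Paturi 2001).

## 2 Approximately Pareto Robustly Optimal Solutions

Let $X$ be the set of incidence vectors of source–sink paths in a directed acyclic graph. The uncertainty set is $U=\mathrm{conv}\{p^1,\dots,p^K\}$, where the scenarios $p^k$ are nonnegative rational vectors of edge costs. Write $c_k(x)=(p^k)^Tx$. The robust problem is

$$z^{\mathrm{RO}}=\min_{x\in X}\max_{p\in U}p^Tx=\min_{x\in X}\max_k c_k(x).$$

A solution $x$ has *ratio* $\alpha$ if $\max_kc_k(x)\le\alpha z^{\mathrm{RO}}$. A solution $\bar x$ *dominates* $x$ if $p^T\bar x\le p^Tx$ on $U$, with strict inequality somewhere. Equivalently, $c(\bar x)\le c(x)$ and $c(\bar x)\ne c(x)$.

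**Definition 1.** *A solution is $\alpha$-PRO if it has ratio $\alpha$ and no solution in $X$ dominates it.*

For $\alpha=1$, these are the Pareto robustly optimal (PRO) solutions of Iancu and Trichakis.

A $K$-PRO solution is easy to find. A minimizer $x$ of $\sum_kc_k$ is undominated, and $\max_kc_k(x)\le\sum_kc_k(x)\le Kz^{\mathrm{RO}}$. No other choice of a single scenario is essentially better.

**Example 1.** Take $K+1$ parallel edges. For $k\le K$, edge $k$ costs $K$ in scenario $k$ and nothing in the others. The last edge costs $1+\epsilon<K$ in all scenarios, so it is the robust optimum. Under any $p\in U$, one of the first $K$ edges costs at most 1. Optimizing a single scenario therefore always loses a factor $K/(1+\epsilon)$.

An approximation algorithm would discard the expensive edges in this example. Discarding solutions is dangerous for efficiency, however, because one of them may dominate the final output. Two questions arise.

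1. For which $\alpha$ can an $\alpha$-PRO solution be found in polynomial time?
2. If a better ratio is required, how much inefficiency must be tolerated?

## 3 The Hardness of Finding $\alpha$-PRO Solutions

**Theorem 1.** *Unless P = NP, no polynomial-time algorithm finds a $K^{1/25}$-PRO solution for every instance. This remains true for a family of instances, of size polynomial in $K$, on which ratio 3 can be achieved in polynomial time. It also remains true if the output is only required to admit no path that is strictly cheaper in every scenario.*

The idea is as follows. A path is a computation whose only memory is its current vertex. Two distant parts of a path therefore cannot compare long strings through the graph. They can compare them through the scenario costs. Each part places cost on half of some set of scenarios, and the two halves are complementary when the strings agree. If the strings disagree, the cost piles up on a smaller set. We arrange for another path to recognize the pile-up, reproduce the same costs, and earn a small discount.

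That path must run its own comparison inside the smaller set, so both of its parts must know where the set is. This information, which we call a *record*, is itself a string to be agreed on. The key is to build a *channel* whose messages are longer than its records. Each channel can then carry the record of the next channel, together with one useful bit.

### 3.1 A channel that carries more than its own record

Let $D$ be a large integer, and put

$$b=1000,\qquad Q=2^{b+2},\qquad L=\lceil1.01D\rceil,\qquad T=L+D,$$

$$N=\big\lceil2^L(8/3)^{D/2+1}\big\rceil,\qquad M=2\cdot80^T,\qquad \Lambda=\frac MN\cdot\frac{1.05^D}{1+4Q}.$$

A channel owns a set $\Omega$ of $N$ scenarios. A *load* is a vector $h\in\mathbb Z_+^\Omega$ with $h(\Omega)=M$. It is *flat* if all its entries are less than $\Lambda$.

For any $R\subseteq\Omega$, deal the elements of $R$ cyclically, in a fixed order, into $Q$ cells. Index the cells by $(e,y_0,y)\in\mathbb F_2\times\mathbb F_2\times\mathbb F_2^b$. Let $R(e)$ be the union of the cells with first index $e$. For $z\in\mathbb F_2^b$ and $i\in\mathbb F_2$, let $R(e,z,i)$ be the union of those cells of $R(e)$ with $y_0+z^Ty=i$. Thus $R(e,z,0)$ and $R(e,z,1)$ partition $R(e)$. For $z\ne z'$, the set $R(e,z,0)\cup R(e,z',1)$ consists of only three quarters of the cells of $R(e)$.

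A *move* replaces a region $R$ and a mass $\mu$ in one of three ways.

| Move | New region | Fraction of cells kept | New mass | Weight |
|---|---|---|---|---|
| split$(e)$ | $R(1-e)$ | $1/2$ | $40\mu/80$ | 0 |
| cut$(e,z,i)$ | $R\setminus R(e,z,i)$ | $3/4$ | $63\mu/80$ | 1 |
| merge$(e,z,z')$, $z\ne z'$ | $R(e,z,0)\cup R(e,z',1)$ | $3/8$ | $34\mu/80$ | 2 |

A sequence of moves starts from $(R_0,\mu_0)=(\Omega,M)$, and reaches $(R_t,\mu_t)$ after $t$ moves. Its weight is the sum of the weights of its moves. It is *valid* for $h$ if $h(R_t)\ge\mu_t$ for all $t$.

A *record* is a sequence of weight at most $D$ that contains exactly $L$ splits and ends with a split. It has at most $T$ moves. Its *rank* is the $T$-digit binary number whose $t$th most significant digit is 1 if move $t$ is a cut or a merge, and 0 otherwise.

**Lemma 1.** *Let $h$ be a flat load. Every valid sequence with fewer than $L$ splits extends to a valid record.*

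*Proof of Lemma 1.* A split can always be appended to a valid sequence, because one half of the current region carries at least half of its load. It is therefore enough to show that a valid sequence with at most $L$ splits has weight at most $D$.

Suppose not, and take the shortest prefix of weight greater than $D$. Its weight is at most $D+2$. Let it end at $(R,\mu)$, and let $\nu$ be $N$ times the product of the fractions of cells kept by its moves. Then

$$\nu\ge N\,2^{-L}(3/8)^{(D+2)/2}\ge1.$$

A move that keeps a fraction $\varphi\le3/4$ of the cells turns a region of size $s$ into one of size at most $\varphi s+Q$. By induction, $|R|\le\nu+4Q\le(1+4Q)\nu$.

The three moves multiply $\mu/\nu$ by $1$, by $1.05$, and by $34/30\ge1.05^2$, respectively. Hence $\mu/\nu\ge1.05^DM/N$. Validity now gives an entry of $h$ of size at least $\mu/|R|\ge\Lambda$, contradicting flatness. □

A *message* is a tuple $z=(z_1,\dots,z_L)\in(\mathbb F_2^b)^L$, with one block for each split.

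Messages are longer than records. With two bits for the type of a move, a split takes 3 bits, a cut $b+4$ bits, and a merge $2b+3$ bits. A record thus takes at most

$$3L+(b+4)D\le bL-1$$

bits. We may therefore fix an injective encoding of pairs (record, bit) as messages.

The channel has two parties, $i=0$ and $i=1$. Let $r$ be a record with $\tau$ moves, and let $z$ be a message. An *$(r,z)$-placement* for party $i$ puts tokens on scenarios of $\Omega$, according to the following rules.

- For $t=1,\dots,\tau$, it puts $(\mu_{t-1}-\mu_t)/2$ tokens in $R_{t-1}$.
- If move $t$ is the $\ell$th split, and equals split$(e)$, then $17\mu_{t-1}/80$ of these $20\mu_{t-1}/80$ tokens must lie in $R_{t-1}(e,z_\ell,i)$.
- It puts $\mu_\tau/2$ further tokens in $R_\tau$.

The choice of $M$ makes all these numbers integers. Every placement has exactly $M/2$ tokens. Hence two placements always add up to a load, whether or not the parties agree on anything.

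**Lemma 2.** *Let $h$ be a flat load, and let $r(h)$ be a valid record of largest rank.*

*(i) For every message $z$, the load $h$ is the sum of an $(r(h),z)$-placement for party 0 and an $(r(h),z)$-placement for party 1.*

*(ii) If $h$ is the sum of an $(r,z)$-placement for party 0 and an $(r,z')$-placement for party 1, then $\mathrm{rank}(r)\le\mathrm{rank}(r(h))$. The inequality is strict if $z\ne z'$.*

*Proof of Lemma 2.* The record $r(h)$ exists by Lemma 1. The same lemma gives the following observation. If move $t$ of a valid record is a split, and a cut or merge would be valid in its place, then there is a valid record of larger rank.

(i) Suppose that move $t$ of $r(h)$ is a split. Every set $S=R_{t-1}(e,y,i)$, with $y\in\mathbb F_2^b$, satisfies $h(S)\ge17\mu_{t-1}/80$. Otherwise $h(R_{t-1}\setminus S)\ge63\mu_{t-1}/80$, so a cut would be valid at move $t$, contrary to maximality.

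Now assign the tokens of $h$ to the parties, working from the innermost region outward. First assign $\mu_\tau$ tokens in $R_\tau$, half to each party. When move $t$ is reached, exactly $\mu_t$ tokens have been assigned, all in $R_t$.

If move $t$ is a split, the two sets prescribed for the parties are disjoint from each other and from $R_t$. Each contains the required $17\mu_{t-1}/80$ tokens, and we assign these first. For any type of move, the inequality $h(R_{t-1})\ge\mu_{t-1}$ leaves enough tokens in $R_{t-1}$ to bring each party's share for this move to $(\mu_{t-1}-\mu_t)/2$. At the end, all $M$ tokens have been assigned.

(ii) The tokens placed after move $t$ lie in $R_t$, and the two parties together place $\mu_t$ of them. So $r$ is valid, which gives the weak inequality.

Suppose $z_\ell\ne z'_\ell$, and let move $t$, equal to split$(e)$, be the $\ell$th split. The two parties together put at least $34\mu_{t-1}/80$ tokens in

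$$R_{t-1}(e,z_\ell,0)\cup R_{t-1}(e,z'_\ell,1).$$

Hence merge$(e,z_\ell,z'_\ell)$ is valid at move $t$, and $r$ does not have the largest rank. □

Part (i) holds for *every* flat load. This matters because, after one disagreement, the parties may use different records in later channels and leave arbitrary loads there.

### 3.2 Linking the channels

*Proof of Theorem 1.* Take a CNF formula with $n$ variables and $n$ nonempty clauses, padding it if necessary. Let $n$ be large, and put $D=\lceil100\ln n\rceil$. Then $N$, $M$ and the number of records are polynomial in $n$.

*The instance.* Create $n^2$ channels $(i,j)$, for $1\le i,j\le n$, with disjoint sets of scenarios. Thus $K=n^2N$. Number the channels $u=1,\dots,n^2$ in lexicographic order.

A path consists of passes $0,1,\dots,n$. Pass $i$ chooses an assignment $a^i\in\{0,1\}^n$, one bit at a time. If $i\ge1$, this assignment must satisfy clause $i$. In the channels of row $i$, party 0 is pass $i-1$ and party 1 is pass $i$.

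Each party in row $i$ chooses its own records $r_{i,1},\dots,r_{i,n}$, except that the two parties must use the same $r_{i,1}$. In channel $(i,j)$, a party makes an $(r_{i,j},z)$-placement. Here $z$ encodes that party's next record $r_{i,j+1}$, together with bit $j$ of that party's assignment. For $j=n$, a fixed dummy record is used.

These paths form an acyclic graph of polynomial size. At position $j$, pass $i$ makes its placement in channel $(i,j)$ and then in channel $(i+1,j)$, where these exist. A vertex needs to store only:

- the position and the current bit;
- whether clause $i$ is already satisfied;
- the current and next record in each of the two rows;
- the record $r_{i+1,1}$, which is handed to the next pass;
- a token counter.

A token is placed by a bundle of parallel edges, with one edge for each permitted scenario. That edge costs 1 in its scenario and 0 in the others.

Finally, let $r_u$ be the record of party 0 in channel $u$. On entering that channel, party 0 pays

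$$2^{-Tu}\big(2^T-1-\mathrm{rank}(r_u)\big)$$

in every scenario. We call the sum of these payments the *penalty*. It is a number in $[0,1)$, written in base $2^T$ with one digit per channel. The cost of a path in a scenario is its number of tokens there, plus the penalty.

*A solution of ratio 3.* Each channel receives $M$ tokens on $N$ scenarios, so $z^{\mathrm{RO}}\ge M/N$.

Let $h^0$ be a load whose entries are at most $\lceil M/N\rceil$. It is flat for large $n$, and $r(h^0)$ can be found by enumeration. Use this record everywhere, and let each pass choose any assignment satisfying its own clause. By Lemma 2(i), each party has a placement bounded entrywise by $h^0$, whatever its message. The resulting path has worst-case cost at most $2\lceil M/N\rceil+1\le3M/N$. It has ratio 3, and in particular $z^{\mathrm{RO}}\le3M/N$.

*Solutions of ratio $K^{1/25}$ have flat loads.* We have $\ln N\le1.191D+O(1)$ and $\ln1.05>0.0487$. Therefore

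$$D\ln1.05-\tfrac1{25}\ln K\ \ge\ 0.001D-0.08\ln n-O(1)\ \longrightarrow\ \infty.$$

For large $n$, it follows that $3K^{1/25}M/N<\Lambda$. So a path $x$ of ratio $K^{1/25}$ has a flat load $h_u$ in every channel $u$.

*Disagreement implies domination.* Suppose that the formula has a satisfying assignment $a^\star$. Let $x$ have ratio $K^{1/25}$, and suppose that the two messages differ in some channel. Let $v$ be the first such channel.

In every channel $u\le v$, the two parties use the same record. For the first channel of a row, this holds by construction. For any other, it holds because the messages of the preceding channel agree. Lemma 2(ii) now gives

$$\mathrm{rank}(r_u)\le\mathrm{rank}(r(h_u))\quad\text{for }u<v,\qquad \mathrm{rank}(r_v)<\mathrm{rank}(r(h_v)).$$

Build a path $\bar x$ in which every pass chooses $a^\star$, and both parties use the record $r(h_u)$ in every channel $u$. The two messages then agree in each channel. By Lemma 2(i), the placements can be chosen to reproduce every load $h_u$ exactly.

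The penalty of $\bar x$ has no larger digit than that of $x$ before position $v$, and has a smaller digit at position $v$. It is therefore smaller. Hence $\bar x$ is strictly cheaper than $x$ in every scenario.

*Conclusion.* Suppose that an algorithm returns a path of ratio $K^{1/25}$ that is not strictly beaten in every scenario. If the formula is satisfiable, the messages must agree in all channels. Then $a^0=a^1=\dots=a^n$, and this common assignment satisfies every clause. Testing $a^0$ thus decides satisfiability. □

The reduction runs in polynomial time, so quasi-polynomial algorithms are excluded as well, unless $\mathrm{NP}\subseteq\mathrm{QP}$. This is the running time in which Li et al. (2024) achieve a polylogarithmic ratio on every graph.

Theorem 1 also rules out a repair step. One cannot, in general, take a constant-factor solution and make it efficient in polynomial time, even if its worst-case cost may grow by a small power of $K$.

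## 4 Trading Efficiency for Worst-Case Performance

The dominating paths in Section 3 win by exponentially small amounts. A decision maker might ignore such differences, so we now ask how large the inefficiency can be forced to be.

**Definition 2.** *The inefficiency $\iota(x)$ of a solution $x$ is the supremum of all $\beta\ge1$ for which some $\bar x\in X$ satisfies $\beta c(\bar x)\le c(x)$. If $c(x)=0$, we put $\iota(x)=1$.*

An undominated solution has inefficiency 1. Small inefficiency is a weak requirement, since it concerns only improvements in all scenarios at once.

A *chain* is a series composition of bundles of parallel edges. A *two-level graph* is a parallel composition of chains. A path in such a graph selects a plan, which is a chain, and then one option for each activity of that plan.

**Theorem 2.** *The following statements hold for two-level graphs.*

*(a) Given an integer $2\le q\le K$, one can find in polynomial time a solution with inefficiency $O(q/\log q)$ and ratio $O(q/\log q)\,K^{1/q}$.*

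*(b) Fix $0<\gamma<1$, and put $\beta_K=(\log K)^{1-\gamma}/\log\log K$. For large $K$, ratio $2^{(\log K)^\gamma}$ and inefficiency $O(\beta_K)$ can be achieved together in polynomial time. There is a $\kappa>0$, depending on $\gamma$, such that no quasi-polynomial algorithm achieves this ratio with inefficiency at most $\kappa\beta_K$ for all large $K$, unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

*(c) There is a $\kappa>0$ with the following property. Under ETH, for no constant $\beta$ does a polynomial-time algorithm achieve both ratio $K^{\kappa/\log\log K}$ and inefficiency at most $\beta$ for all large $K$.*

Taking $q=\lceil\log K\rceil$ in (a) gives ratio $O(\log K/\log\log K)$. Part (c) shows that a constant bound on inefficiency raises the attainable ratio to almost a power of $K$.

### 4.1 The algorithm

*Proof of Theorem 2(a).* Fix a chain. Let $y$ range over the vectors that give a probability distribution on each of its bundles. Consider the convex function

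$$F(y)=\sum_k\Big[\big((p^k)^Ty\big)^q+\sum_e(p^k_e)^qy_e\Big].$$

Every path $x$ of the chain has $F(x)\le2\|c(x)\|_q^q$. Minimize $F$ within a factor 2 by convex programming, after checking for a path of zero cost.

Choose one edge from each bundle independently, according to $y$. For a fixed scenario, let $Y_i$ be the cost incurred in bundle $i$. Put

$$m_j=\sum_i\mathbb E\,Y_i^j,\qquad A=\max\{m_1,\,m_q^{1/q}\}.$$

Hölder's inequality gives $m_j\le m_1^{(q-j)/(q-1)}m_q^{(j-1)/(q-1)}\le A^j$ for $1\le j\le q$. Expanding over the partitions $\pi$ of $\{1,\dots,q\}$ yields

$$\mathbb E\Big(\sum_iY_i\Big)^q\le\sum_\pi\prod_{S\in\pi}m_{|S|}\le B_qA^q,$$

where $B_q$ is the Bell number. Summing over the scenarios, we get $\mathbb E\|c(x)\|_q^q\le B_qF(y)$. These moments can be computed exactly by convolution, so the method of conditional expectations finds a path meeting this bound.

Take the best such path over all chains. It minimizes $\|c(x)\|_q$ within a factor $(4B_q)^{1/q}=O(q/\log q)$. This factor bounds its inefficiency, since $\beta c(\bar x)\le c(x)$ implies $\beta\|c(\bar x)\|_q\le\|c(x)\|_q$. The bound on the ratio follows from $\|c\|_\infty\le\|c\|_q\le K^{1/q}\|c\|_\infty$. □

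### 4.2 A matching lower bound

We use the standard hardness of label cover (Arora et al. 1998, Raz 1998), in the bounded-degree form of Feige (1998). For any integer $\ell\ge1$, a 3-CNF formula with $n$ variables can be turned, in time $n^{O(\ell)}$, into a bipartite graph with the following properties.

- It has $n^{O(\ell)}$ vertices. Its degrees, and its left and right label sets, have size $2^{O(\ell)}$.
- Each edge $e$ carries a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end.
- If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $2^{-\ell}$ fraction of the edges.

**Lemma 3.** *Given a 3-CNF formula with $n$ variables, put $\rho=\lceil\log n\rceil$. One can construct, in time $2^{O(\rho\log\rho)}$, a chain with $m=2^w$ scenarios, where $w=\Theta(\rho\log\rho)$, that has the following properties. If the formula is satisfiable, some path costs at most 1 in every scenario. Otherwise, every path costs at least $\rho$ in some scenario.*

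*Proof of Lemma 3.* Take $\ell=\lceil\log\rho\rceil$. The chain has a bundle for each left vertex, with one edge for each of its labels. A path is thus a labeling of the left vertices.

A scenario consists of a right vertex, $\rho$ edges $e_1,\dots,e_\rho$ incident to it, and $\rho$ distinct right labels $\sigma_1,\dots,\sigma_\rho$. Its cost is the number of indices $i$ for which $\pi_{e_i}$ sends the chosen left label to $\sigma_i$. This cost is additive over the bundles. There are at most $n^{O(\ell)}2^{O(\ell\rho)}=2^{O(\rho\log\rho)}$ scenarios, and we pad with zero scenarios.

Under a labeling that satisfies all edges, the edges at a right vertex all project to the same label. Every scenario then costs at most 1.

Conversely, suppose that some path costs less than $\rho$ in every scenario. Then fewer than $\rho$ distinct labels are projected to each right vertex. Giving each right vertex its most frequent projected label satisfies more than a fraction $1/\rho\ge2^{-\ell}$ of the edges. So the formula is satisfiable. □

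The next lemma nests copies of this chain, so that failure in one copy exposes a much better solution in a smaller copy.

**Lemma 4.** *Let $D\ge1$ be an integer and let $1<g<\rho$ be rational. From the chain of Lemma 3, one can construct a two-level instance with $K=m^D$ scenarios and $m^{O(D)}$ edges, with the following property. Any solution with ratio less than $g^D$ and inefficiency less than $\rho/g$ reveals, in polynomial time, whether the formula is satisfiable.*

*Proof of Lemma 4.* The scenarios are the strings of length $D$ over $\{1,\dots,m\}$.

For each string $u$ of length $j<D$, include a copy of the chain. In a scenario that begins with $(u,a)$, its edges cost $g^j$ times their original cost in scenario $a$. In scenarios that do not begin with $u$, they cost nothing.

For each string $u$ of length $D$, include a single edge that costs $g^D$ in scenario $u$ and nothing elsewhere.

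Given a solution $x$, answer "satisfiable" exactly when $x$ lies in a copy of the chain and its original cost is less than $\rho$ in all $m$ original scenarios. By Lemma 3, this answer is never given for an unsatisfiable formula.

Suppose that the formula is satisfiable. The copy at the empty string shows that $z^{\mathrm{RO}}\le1$. So $x$ is not one of the single edges, and it lies in the copy at some string $u$ of length $j<D$.

Assume that its original cost is at least $\rho$ in scenario $a$. Then $x$ costs at least $\rho g^j$ in every scenario beginning with $(u,a)$. The copy or single edge at $(u,a)$ contains a path that costs at most $g^{j+1}$ in these scenarios, and nothing in the others. Hence $\iota(x)\ge\rho/g$, a contradiction. So the answer is "satisfiable". □

*Proof of Theorem 2(b) and (c).* For the upper bound in (b), apply (a) with $q=\lceil2(\log K)^{1-\gamma}\rceil$. The inefficiency is $O(\beta_K)$. The ratio is $O(\beta_K)\,2^{(\log K)^\gamma/2}$, which is at most $2^{(\log K)^\gamma}$ for large $K$.

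For the lower bound in (b), apply Lemma 4 with $g=2$ and $D=\lfloor w^{\gamma/(1-\gamma)}\rfloor+1$. Since $\log K=Dw$, we have $(\log K)^\gamma<D$. The required ratio is therefore less than $g^D$. Moreover,

$$(\log K)^{1-\gamma}=\Theta(\rho\log\rho),\qquad\log\log K=\Theta(\log\rho).$$

So $\beta_K=\Theta(\rho)$, and $\kappa\beta_K<\rho/2$ for small enough $\kappa$. The instance has size quasi-polynomial in $n$. The supposed algorithm would thus put 3-SAT in QP.

For (c), apply Lemma 4 with $g=\rho/(2\beta)$ and $D=\lceil\sqrt n\rceil$, where we may take $\beta$ to be an integer. For large $n$ we have $g\ge\sqrt\rho$ and $\log\log K\ge(\rho-1)/2$. Hence

$$\frac{\kappa\log K}{\log\log K}\le\frac{2\kappa Dw}{\rho-1}=O(\kappa D\log\rho).$$

For a small absolute constant $\kappa$, this is less than $D\log g$. Also $\beta<\rho/g$, so Lemma 4 applies. The instance has size $2^{O(\sqrt n\log n\log\log n)}$. A polynomial-time algorithm would therefore decide 3-SAT in time $2^{o(n)}$. □

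## 5 Generalizations

The lower bounds depend only on the set of attainable cost vectors. They carry over to any problem that can represent paths in an acyclic graph with their costs unchanged.

**Corollary 1.** *Theorem 1, and the lower bounds of Theorem 2, hold for minimum-cost perfect matching in bipartite graphs with $K$ cost scenarios.*

*Proof of Corollary 1.* Subdivide parallel edges. Make a left copy of every vertex other than the sink, and a right copy of every vertex other than the source. Turn each arc into an edge with the same costs, from the left copy of its tail to the right copy of its head. Join the two copies of every internal vertex by an edge of zero cost.

Since the original graph is acyclic, a perfect matching consists of one source–sink path, together with the zero-cost edges of the vertices off that path. This is a cost-preserving bijection between matchings and paths. □

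## 6 Conclusions

Pareto efficiency costs little when a robust problem is solved exactly, but it can cost a great deal when the problem is approximated. For shortest paths with many scenarios, it replaces a polylogarithmic ratio by a power of the number of scenarios. On two-level graphs, insisting on a ratio $2^{(\log K)^\gamma}$ forces an inefficiency that grows as a power of $\log K$, and $\ell_q$ minimization achieves the best possible order. Both conclusions rest on standard complexity assumptions.

Three questions remain open. The exponent $1/25$ has not been optimized, and we do not know whether any polynomial-time algorithm finds a $K^{1-\epsilon}$-PRO path. We do not know whether the polynomial lower bound persists when all costs are small integers. Finally, the lower bound in Theorem 2(b) applies to all graphs, but we have matched it only on two-level graphs.

## References

Adelhütte D, Biefel C, Kuchlbauer M, Rolfes J. 2023. Pareto robust optimization on Euclidean vector spaces. *Optimization Letters* **17**.

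Aissi H, Bazgan C, Vanderpooten D. 2009. Min–max and min–max regret versions of combinatorial optimization problems: A survey. *Eur. J. Oper. Res.* **197** 427–438.

Arora S, Lund C, Motwani R, Sudan M, Szegedy M. 1998. Proof verification and the hardness of approximation problems. *J. ACM* **45** 501–555.

Azar Y, Epstein A. 2005. Convex programming for scheduling unrelated parallel machines. *Proc. STOC*.

Barman S, Krishnamurthy SK, Vaish R. 2018. Finding fair and efficient allocations. *Proc. EC*.

Bazgan C, Herzel A, Ruzika S, Thielen C, Vanderpooten D. 2023. Approximating multiobjective optimization problems: How exact can you be? arXiv:2305.15142.

Bazgan C, Ruzika S, Thielen C, Vanderpooten D. 2022. The power of the weighted sum scalarization for approximating multiobjective optimization problems. *Theory Comput. Syst.* **66** 395–415.

Bertsimas D, ten Eikelder SCM, den Hertog D, Trichakis N. 2024. Pareto adaptive robust optimality via a Fourier–Motzkin elimination lens. *Math. Prog.* **205**.

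Chuzhoy J, Guruswami V, Khanna S, Talwar K. 2007. Hardness of routing with congestion in directed graphs. *Proc. STOC*.

Feige U. 1998. A threshold of ln n for approximating set cover. *J. ACM* **45** 634–652.

Herzel A, Bazgan C, Ruzika S, Thielen C, Vanderpooten D. 2021. One-exact approximate Pareto sets. *J. Global Optim.* **80**.

Iancu DA, Trichakis N. 2012. Pareto efficiency in robust optimization. Manuscript. Published in *Management Sci.* **60** (2014) 130–147.

Impagliazzo R, Paturi R. 2001. On the complexity of k-SAT. *J. Comput. Syst. Sci.* **62** 367–375.

Kasperski A, Zieliński P. 2009. On the approximability of minmax (regret) network optimization problems. *Inform. Process. Lett.* **109** 262–266.

Li S, Xu C, Zhang R. 2024. Polylogarithmic approximations for robust s-t path. *Proc. ICALP*.

Makarychev K, Sviridenko M. 2018. Solving optimization problems with diseconomies of scale via decoupling. *J. ACM* **65**.

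Makarychev Y, Ovsiankin M, Tani E. 2024. Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-network design problems. *Proc. ICALP*.

Papadimitriou CH, Yannakakis M. 2000. On the approximability of trade-offs and optimal access of web sources. *Proc. FOCS*.

Raz R. 1998. A parallel repetition theorem. *SIAM J. Comput.* **27** 763–803.

Serafini P. 1987. Some considerations about computational complexity for multi objective combinatorial problems. *Recent Advances and Historical Development of Vector Optimization*. Springer.
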